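\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\LC}{\mathcal{L}_C}
\newcommand{\one}{1_{n\times 1}}
\newcommand{\Vn}{V^{\mathrm{nom}}}
\newcommand{\Iinj}{I^{\mathrm{inj}}}
\newcommand{\Itot}{I^{\mathrm{tot}}}
\newcommand{\Imax}{I^{\mathrm{max}}}

\title{Distributed Control of Multi-Terminal HVDC Systems:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
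Multi-terminal high-voltage direct current (MTDC) grids need controllers
that regulate the voltages and divide the load among the converters.
Andreasson et al.\ proposed a distributed controller for this task and
stated that two eigenvalue conditions imply stability. This paper shows
that their theorem cannot be proved at full strength: a three-terminal grid
satisfies both conditions and is unstable. A corrected theorem is given a
short proof. It needs one more hypothesis, namely that a weighted product of
the communication and line Laplacians is symmetric, or has an explicitly
bounded skew-symmetric part. The hypothesis holds in particular when the two
Laplacians are proportional. The claimed properties of the equilibrium,
including the voltage bound with its original constant, are proved for all
connected graphs and all positive gains.
\end{abstract}

\section{Introduction}

High-voltage direct current lines carry power over distances at which AC
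lines are uneconomical. When several converters are joined into a
multi-terminal (MTDC) grid, they must together hold the DC voltages near the
nominal level and split any load change in prescribed proportions.
Decentralized droop control has to trade one of these goals against the
other.

\citet{A13} proposed a distributed averaging controller to meet both goals.
Their main result, Theorem~3, is called the \emph{original theorem} below.
It asserts stability under two eigenvalue conditions, identifies the
stationary currents, and bounds the stationary voltage errors. The same
claims and arguments reappear in \citet[Theorem~7 and Lemma~1 of the arXiv
version]{A17}. We know of no other proof and of no earlier correction. For a
different controller in DC microgrids, \citet{T16} prove stability when the
sharing weights are uniform or a weighted product of the two Laplacians is
symmetric. They also show that such a product can have negative eigenvalues.
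That situation is excluded by the hypotheses of the original theorem.

The closed loop has the form of a second-order mechanical system. Testing
such a system against a complex eigenvector is a classical method, which
goes back at least to \citet{M52}. Stability bounds of the type used here
are known in that setting \citep{KP86,KS04}, and the case of a symmetric
stiffness matrix is the Kelvin--Tait--Chetaev theorem; see \citet{BB95}. We
borrow the method, but carry out the few lines it requires instead of
invoking these results.

The aim of this paper was a simpler proof of the original theorem at full
strength. \emph{This aim cannot be met, because the stability assertion is
false.} We give a counterexample that can be checked by hand. We then give a
short proof of all the limits and bounds of the theorem under one additional
hypothesis, which is used only for stability. The hypothesis holds for the
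communication weights that \citet{A13} suggest and simulate.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:model}
recalls the model, the controller and the original theorem.
Section~\ref{sec:control} proves the corrected theorem,
Section~\ref{sec:example} gives the counterexample, and
Section~\ref{sec:discussion} compares the proofs.

\section{Notation}
\label{sec:notation}

All graphs are undirected and connected, with vertices $1,\dots,n$, where
$n\ge2$, and positive edge weights $w_{ij}$. The Laplacian $\mathcal{L}$ of
such a graph acts by $(\mathcal{L}x)_i=\sum_j w_{ij}(x_i-x_j)$, the sum
running over the neighbors of $i$. It is symmetric and positive
semidefinite, and its kernel is spanned by the all-ones vector $\one$. The
identity matrix is $I_n$, and $\|\cdot\|$ is the Euclidean or spectral norm.
For a real square matrix $X$, let $\sym X=(X+X^T)/2$ and $\skw X=(X-X^T)/2$.
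For a complex unit vector $v$, the number $v^*(\sym X)v$ is real and
$v^*(\skw X)v$ is imaginary. Hence
\begin{equation}
\label{eq:rayleigh}
\re(v^*Xv)\ge\lambda_{\min}(\sym X),\qquad |\im(v^*Xv)|\le\|\skw X\|.
\end{equation}

\section{Model and problem setup}
\label{sec:model}

We keep the model and symbols of \citet{A13}. The converter voltages
$V\in\mathbb{R}^n$ obey
\begin{equation}
\label{eq:plant}
C^{-1}\dot V=-\LR V+\Iinj+u .
\end{equation}
Here $C^{-1}=\diag(C_1,\dots,C_n)$ holds the positive capacitances, and
$\LR$ is the Laplacian of the line conductances $1/R_{ij}$. The nominal
injected currents $\Iinj$ are constant. The controlled currents $u$ are set
by
\begin{equation}
\label{eq:controller}
u=K^P(\hat V-V),\qquad
\dot{\hat V}=K^V(\Vn\one-V)-\gamma\LC(\hat V-V),
\end{equation}
where $K^P=\diag(K^P_1,\dots,K^P_n)$ has positive diagonal, $\gamma>0$, and
$\LC$ is the Laplacian of the communication graph. Only converter~1
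integrates its voltage error, so $K^V=\diag(K^V_1,0,\dots,0)$. The original
theorem has $K^V_1=1$; Section~\ref{sec:control} allows any $K^V_1>0$.

Let $A$ be the state matrix of \eqref{eq:plant}--\eqref{eq:controller}, with
state $(\hat V,V)$. We call the closed loop \emph{stable} if all eigenvalues
of $A$ have negative real part. The controller has two purposes.

\begin{objective}
\label{obj:voltage}
Every voltage should settle near $\Vn$.
\end{objective}

\begin{objective}
\label{obj:sharing}
The currents $u_i$ should settle at values proportional to the gains
$K^P_i$.
\end{objective}

The hypotheses of the original theorem, numbered (11) and (12) in the
source, are
\begin{gather}
\label{eq:cond1}
\mu\triangleq 1+\lambda_{\min}\bigl(\sym((K^P)^{-1}\LR)\bigr)
+\gamma\lambda_{\min}\bigl(\sym(\LC(K^P)^{-1}C^{-1})\bigr)>0,\\
\label{eq:cond2}
\lambda_{\min}\bigl(\sym(\LC(K^P)^{-1}\LR)\bigr)\ge0 .
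\end{gather}
Its conclusion is that the closed loop is stable and that the limits of
$u(t)$ and $V(t)$ satisfy
\begin{gather}
\label{eq:limits}
V_1=\Vn,\qquad u=kK^P\one,\qquad
k=-\frac{\sum_{i}\Iinj_i}{\sum_{i}K^P_i},\\
\label{eq:bound}
|V_i-\Vn|\le 2\Imax\sum_{j=2}^n\frac1{\lambda_j},\qquad i=1,\dots,n.
\end{gather}
Here $\lambda_2,\dots,\lambda_n$ are the nonzero eigenvalues of $\LR$,
$\Itot=\Iinj+u$, and $\Imax=\max_i|\Itot_i|$. These relations make
Objectives~\ref{obj:voltage} and~\ref{obj:sharing} precise. (The source also
writes the limit of $u$ as $K^u\one$. Its formula for $K^u$ lacks a minus
sign and should read $K^u=kK^P$.)

\section{MTDC control}
\label{sec:control}

\subsection{Equilibrium under distributed averaging control}

The static part of the original theorem needs neither \eqref{eq:cond1} nor
\eqref{eq:cond2}.

\begin{theorem}
\label{th:equilibrium}
For all connected line and communication graphs and all positive gains, the
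matrix $A$ is invertible, and the unique equilibrium of
\eqref{eq:plant}--\eqref{eq:controller} satisfies \eqref{eq:limits} and
\eqref{eq:bound}.
\end{theorem}

\begin{remark}
The factor $2$ in \eqref{eq:bound} cannot be lowered. For $n=2$ we have
$\lambda_2=2/R_{12}$ and $|V_2-V_1|=R_{12}\Imax$, so equality holds.
\end{remark}

\begin{remark}
The derivation of \eqref{eq:limits} below is that of \citet{A13}. The proof
of \eqref{eq:bound} is different. It uses the known fact that each column of
a Laplacian pseudoinverse is largest on the diagonal \citep[see,
e.g.,][]{VM17}, which we reprove.
\end{remark}

\begin{proof}
The equilibrium equations are
\[
K^V(\Vn\one-V)=\gamma\LC(\hat V-V),\qquad \LR V=\Iinj+u .
\]
Summing the entries of the first gives $V_1=\Vn$. Its left side therefore
vanishes, so $\hat V-V=k\one$ and $u=kK^P\one$ for some $k$. Summing the
entries of the second gives the value of $k$ in \eqref{eq:limits}. In the
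homogeneous case $\Vn=0$, $\Iinj=0$, we get $k=0$, $\LR V=0$ and $V_1=0$, so
$V=\hat V=0$. Thus $A$ is invertible, and there is exactly one equilibrium.

Let $G$ be the pseudoinverse of $\LR$. Its rows sum to zero, its trace is
$\sum_{j\ge2}1/\lambda_j$, and $\LR G=G\LR=I_n-\frac1n\one\one^T$. If the
$j$th column of $G$ is largest in row $i$, then $(\LR G)_{ij}\ge0$ by the
definition of the Laplacian, and this forces $i=j$. Hence $G_{ij}\le G_{jj}$
for all $i,j$. Since $V$ and $G\Itot=G\LR V$ differ by a multiple of $\one$,
\begin{align*}
|V_i-V_1|&=\Bigl|\sum_{j}(G_{ij}-G_{1j})\Itot_j\Bigr|\\
&\le\Imax\sum_{j}\bigl[(G_{jj}-G_{ij})+(G_{jj}-G_{1j})\bigr]
=2\Imax\tr G.\qedhere
\end{align*}
\end{proof}

\subsection{Stability under distributed averaging control}

Following \citet{A13}, we work with the matrix polynomial
\begin{equation}
\label{eq:Q}
\begin{aligned}
Q(s)&=(sI_n+\gamma\LC)(K^P)^{-1}(sC^{-1}+\LR)+sI_n+K^V\\
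&=s^2Q_2+sQ_1+Q_0,
\end{aligned}
\end{equation}
whose coefficients are
\begin{gather*}
Q_2=(K^P)^{-1}C^{-1},\qquad
Q_1=I_n+(K^P)^{-1}\LR+\gamma\LC(K^P)^{-1}C^{-1},\\
Q_0=\gamma\LC(K^P)^{-1}\LR+K^V .
\end{gather*}
It arises by substitution. By \eqref{eq:plant}--\eqref{eq:controller}, a
nonzero vector $(\hat v,v)$ is an eigenvector of $A$ with eigenvalue $s$
exactly when
\[
\hat v-v=(K^P)^{-1}(sC^{-1}+\LR)v,\qquad
(sI_n+\gamma\LC)(\hat v-v)+sv+K^Vv=0 .
\]
The first equation determines $\hat v$ from $v$, and the second then reads
$Q(s)v=0$. Therefore
\begin{equation}
\label{eq:eig}
s\text{ is an eigenvalue of }A
\iff Q(s)v=0\text{ for some }v\in\mathbb{C}^n\setminus\{0\}.
\end{equation}

\begin{theorem}
\label{th:stability}
Let the closed loop \eqref{eq:plant}--\eqref{eq:controller} satisfy
\eqref{eq:cond1} and \eqref{eq:cond2}, and put
\[
r=\frac{\gamma}{\mu}\,\bigl\|\skw(\LC(K^P)^{-1}\LR)\bigr\| .
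\]
Assume in addition that
\begin{equation}
\label{eq:extra}
r=0\qquad\text{or}\qquad
\|Q_2\|\,r^2+\|\skw Q_1\|\,r<\lambda_{\min}(\sym Q_0).
\end{equation}
Then the closed loop is stable. From every initial state, $u(t)$ and $V(t)$
converge to limits that satisfy \eqref{eq:limits} and \eqref{eq:bound}.
\end{theorem}

\begin{remark}
\label{rem:proportional}
If $\LC=c\LR$ with $c>0$, then $\LC(K^P)^{-1}\LR$ is symmetric and positive
semidefinite. Both \eqref{eq:cond2} and \eqref{eq:extra} hold, so the
original theorem is valid without any added hypothesis. This covers the
design suggested in Remark~2 of \citet{A13}, their delay-free simulation,
and every grid with $n=2$. The same is true if the gains $K^P_i$ are equal
and the two Laplacians commute.
\end{remark}

\begin{remark}
\label{rem:gain}
Symmetry is not needed at high gain. Suppose that
$S=\sym(\LC(K^P)^{-1}\LR)$ is positive semidefinite with kernel spanned by
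$\one$, so that $\gamma S+K^V$ is positive definite. Replace $K^P$ by
$\kappa K^P$ with $\kappa\ge1$; this does not change the stationary currents.
Then $\mu=1+O(\kappa^{-1})$, while $r$, $\|Q_2\|$ and $\|\skw Q_1\|$ are
$O(\kappa^{-1})$. The left side of the inequality in \eqref{eq:extra} is
thus $O(\kappa^{-2})$, and the right side is at least
$\kappa^{-1}\lambda_{\min}(\gamma S+K^V)$. Hence
Theorem~\ref{th:stability} applies for all large $\kappa$.
\end{remark}

\begin{proof}
Suppose that $A$ has an eigenvalue $s$ with $\re s\ge0$. By
Theorem~\ref{th:equilibrium}, $s\ne0$. Choose a complex unit vector $v$ with
$Q(s)v=0$, and set $a_j=v^*Q_jv$. Then
\begin{equation}
\label{eq:scalar}
a_2s^2+a_1s+a_0=0 .
\end{equation}
We have $0<a_2\le\|Q_2\|$. By \eqref{eq:rayleigh}, \eqref{eq:cond1} and
\eqref{eq:cond2}, also $\re a_1\ge\mu>0$, $\re a_0\ge0$ and
$|\im a_0|\le\mu r$. Dividing \eqref{eq:scalar} by $s$ and taking real parts
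gives
\[
\mu\le\re a_1
=-\Bigl(a_2+\frac{\re a_0}{|s|^2}\Bigr)\re s-\frac{\im a_0\,\im s}{|s|^2}
\le\frac{\mu r}{|s|}.
\]
Thus $0<|s|\le r$, which is impossible if $r=0$. If $r>0$, the real part of
\eqref{eq:scalar} itself gives
\begin{align*}
\lambda_{\min}(\sym Q_0)\le\re a_0
&=-a_2\re(s^2)-\re a_1\,\re s+\im a_1\,\im s\\
&\le\|Q_2\|\,r^2+\|\skw Q_1\|\,r,
\end{align*}
contrary to \eqref{eq:extra}. So the closed loop is stable, and every
solution tends to the equilibrium of Theorem~\ref{th:equilibrium}.
\end{proof}

\section{Counterexample}
\label{sec:example}

Hypothesis \eqref{eq:extra} cannot be dropped, even when the converters have
equal capacitances and equal proportional gains, and communicate along the
power lines. Let both graphs be the path $2$--$1$--$3$, with weights $3,1$
on the lines and $1,3$ on the communication links:
\begin{equation}
\label{eq:example}
\LR=\begin{bmatrix}4&-3&-1\\-3&3&0\\-1&0&1\end{bmatrix},\qquad
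\LC=\begin{bmatrix}4&-1&-3\\-1&1&0\\-3&0&3\end{bmatrix}.
\end{equation}

\begin{proposition}
\label{prop:example}
Take the Laplacians \eqref{eq:example} with $K^V_1=1$,
$K^P_i=\gamma=\varepsilon$ and $C_i=1/\varepsilon$ for $i=1,2,3$. Conditions
\eqref{eq:cond1} and \eqref{eq:cond2} hold for every $\varepsilon>0$. For
all sufficiently small $\varepsilon>0$, the matrix $A$ has an eigenvalue
with positive real part, and $V(t)$ is unbounded for some initial states.
\end{proposition}

\begin{remark}
By Remark~\ref{rem:proportional}, no counterexample has fewer converters.
\end{remark}

\begin{proof}
Since $K^P$ and $C$ are multiples of $I_3$, both smallest eigenvalues in
\eqref{eq:cond1} are zero, and $\mu=1$. Next,
\[
\LC\LR=\begin{bmatrix}22&-15&-7\\-7&6&1\\-15&9&6\end{bmatrix},
\]
so that for real $x$
\[
x^T\LC\LR x=5(2x_1-x_2-x_3)^2+(x_1-x_2)^2+(x_1-x_3)^2\ge0 .
\]
This proves \eqref{eq:cond2}.

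Put $s=\varepsilon z$ and $w=z^2+\varepsilon z$. By \eqref{eq:Q},
\begin{align*}
Q(\varepsilon z)&=(zI_3+\LC)(zI_3+\LR)+\varepsilon zI_3+K^V\\
&=\begin{bmatrix}
w+8z+23&-4z-15&-4z-7\\
-4z-7&w+4z+6&1\\
-4z-15&9&w+4z+6
\end{bmatrix}.
\end{align*}
The determinant of this matrix is
\[
p_\varepsilon(z)=w^3+(16z+35)w^2+(48z^2+152z+93)w+16z^2+48z+27 .
\]
It is monic of degree six in $z$, and as $\varepsilon\to0$ its coefficients
tend to those of
\[
p_0(z)=z^6+16z^5+83z^4+152z^3+109z^2+48z+27 .
\]
The Routh array of $p_0$, with rows rescaled by positive factors, is
\[
\begin{array}{c|rrrr}
z^6&1&83&109&27\\
z^5&2&19&6\\
z^4&147&212&54\\
z^3&2369&774\\
z^2&388450&127926\\
z^1&-2396394\\
z^0&127926
\end{array}
\]
where the negative entry is $388450\cdot774-2369\cdot127926$. Routh's
theorem \citep[Chapter~XV]{G59} states that if the first column contains no
zero, its number of sign changes equals the number of roots with positive
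real part. So $p_0$ has two such roots. By continuity of the roots,
$p_\varepsilon$ has a root $z$ with $\re z>0$ for all small $\varepsilon>0$.
By \eqref{eq:eig}, $s=\varepsilon z$ is an eigenvalue of $A$, with an
eigenvector $(\hat v,v)$ in which $v\ne0$. Adding the real or the imaginary
part of $e^{st}(\hat v,v)$ to the equilibrium gives a solution with
unbounded voltages.
\end{proof}

For a numerical instance, take $\varepsilon=10^{-3}$. To two decimals, the
first column of the unscaled Routh array of $p_\varepsilon$ is then
$1$, $16.00$, $73.53$, $129.02$, $82.09$, $-0.22$, $27$.

\section{Discussion and Conclusions}
\label{sec:discussion}

The original stability proof passes from $\det Q(s)=0$ to $x^TQ(s)x=0$ and
then treats the coefficients of this quadratic as real. For nonreal $s$ the
null vector of $Q(s)$ is in general complex, and the skew-symmetric parts of
$Q_1$ and $Q_0$ contribute imaginary terms. Theorem~\ref{th:stability} shows
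that the term from $Q_1$ does no harm by itself.
Proposition~\ref{prop:example} shows that the term from $Q_0$ can destabilize
the grid.

The original proof of \eqref{eq:bound} also has a gap. It uses
$|y^T\Itot|\le\Imax$ for unit eigenvectors $y$ of $\LR$, which fails already
for $n=2$ and $\Itot=(1,-1)^T$. By Theorem~\ref{th:equilibrium}, the bound
itself is nevertheless true.

The corrected proof uses fewer tools than the original argument. One
substitution replaces the block determinant and the separate treatment of the
values of $s$ at which $sI_n+\gamma\LC$ is singular. Taking a real part
replaces the Routh--Hurwitz test, and for $r=0$ there is no need to show that
$\re a_0$ is strictly positive. The maximum principle and one triangle
inequality replace the eigenvector expansion of the voltages.

Condition \eqref{eq:extra} is sufficient, and we do not claim that it is
necessary. We leave open the problem of describing exactly which
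nonsymmetric designs are stable.

\end{document}
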